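# ONE MIXTURE SUFFICES: AN ELEMENTARY PROOF OF THE TOTAL-VARIATION GUARANTEE FOR SCORE DISTILLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Score distillation turns a pretrained diffusion model into a one-step generator. For Score Identity Distillation (SiD), a recent theorem bounds the total variation between the noised student and data laws in terms of three training errors and two terminal mismatches. Its proof constructs three reverse-time diffusions and compares their path measures by Girsanov's theorem. We prove the same bound, with the same constants, from the chain rule, one integration by parts, and Pinsker's inequality. The idea is to compare the student and the data with their own mixture, so that the teacher is needed only to complete a square. The proof uses no stochastic calculus, and the theorem's reverse-process regularity assumption can be deleted.

## 1 INTRODUCTION

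Score Identity Distillation (Zhou et al., 2024) trains a one-step *student* against a frozen *teacher* score, with the help of a *surrogate* for the student's own score. The main theorem of *One Step, Provably* (Anonymous, 2027, Theorem 3.6) states that the noised student law is close to the noised data law whenever the three associated errors and the terminal mismatches are small.

The obstacle is that the teacher approximates the data score under the *data* law and the student score under the *student* law. These estimates lie in different $L^2$ spaces and cannot simply be added. Anonymous (2027) therefore compare both laws with the output of a reverse diffusion driven by the teacher. This calls for time reversal, weak existence and uniqueness for three SDEs, a martingale condition, Girsanov's theorem, and data processing on path space. Yet no reverse process appears in the resulting inequality, which leads us to ask:

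*Can the guarantee be obtained directly from the two noised densities?*

We show that it can. After rescaling, the student density $p$, the data density $q$, and their mixture $m=wp+(1-w)q$ all solve the heat equation. We follow the weighted Jensen–Shannon divergence

$$J=w\,\mathrm{KL}(p\|m)+(1-w)\,\mathrm{KL}(q\|m)$$

as the noise grows. Pinsker's inequality bounds its initial value from below. The terminal mismatches bound its final value from above. Completing a square bounds its decrease by the two score errors, each under its own law. Optimizing $w$ then gives exactly the original inequality (Theorem 3.6).

### 1.1 Related Work

**Guarantees through a reverse process.** The only earlier proof of the theorem that we know is that of Anonymous (2027). It applies twice the Girsanov estimate used for diffusion samplers (Song et al., 2021; Chen et al., 2022). There are two standard variants of that estimate. Localization avoids the martingale condition at the price of an approximation argument on path space (Chen et al., 2022). Entropy computations for Fokker–Planck equations avoid path space (Bogachev et al., 2016; Dupuis et al., 2026), but still need a solution of the teacher-driven equation and conditions on its regularity. Our argument never solves an equation that involves the teacher.

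**Entropy of mixtures.** Our ingredients have earlier sources. The weighted Jensen–Shannon divergence is due to Lin (1991), and its comparison with an arbitrary reference law is the compensation identity (Topsøe, 1967). Differentiating entropy along the heat flow gives de Bruijn's identity (Stam, 1959), whose relative form was connected to score matching by Lyu (2009). Sánchez-Moreno et al. (2012) give the version for the equally weighted Jensen–Shannon divergence. Closest to our setting, Jayashankar et al. (2025) train one-step generators with weighted Jensen–Shannon divergences, and their Proposition 3.2 observes that the score of a mixture minimizes the mixed score-matching loss. Our contribution is to combine these ideas into a proof of the distillation guarantee. We derive the identities we need, so none of these results is assumed.

## 2 BACKGROUND

### 2.1 Notation

The Euclidean norm is $|\cdot|$, and $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. Inside divergences we identify a law with its density. Pinsker's inequality (Tsybakov, 2009, Lemma 2.5) states that $\mathrm{KL}(P\|Q)\ge 2\,\mathrm{TV}(P,Q)^2$ for all probability measures $P,Q$.

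### 2.2 Diffusion Models

Fix $0<t_0<T$ and a schedule $\alpha_t,\sigma_t>0$, absolutely continuous on $[t_0,T]$, with

$$a(t):=\frac{\mathrm d}{\mathrm dt}\sigma_t^2-2\frac{\dot\alpha_t}{\alpha_t}\sigma_t^2=\alpha_t^2\,\frac{\mathrm d}{\mathrm dt}\frac{\sigma_t^2}{\alpha_t^2}>0. \tag{2.1}$$

For a law $P$ on $\mathbb R^d$, let $P_t$ be the law of

$$X_t=\alpha_tX_0+\sigma_t\xi,\qquad X_0\sim P,\quad \xi\sim\mathcal N(0,I_d)\ \text{ independent}.$$

Its density $p_t$ is positive and smooth in $x$, and its *score* is $\nabla\log p_t$. We write $s_t^\star$ for the score of $P_t^{\rm data}$ and put $\gamma_T=\mathcal N(0,\sigma_T^2I_d)$. A vector field $s$ and its *denoiser* $f$ determine each other through

$$s_t(x)=\sigma_t^{-2}\big(\alpha_tf(x,t)-x\big). \tag{2.2}$$

### 2.3 Score Identity Distillation (SiD)

Let $P^\theta$ be the student's output law and $s_t^\theta$ the score of $P_t^\theta$. The teacher $s^\phi$ and the surrogate $s^\psi$ are measurable vector fields on $\mathbb R^d\times[t_0,T]$, with denoisers $f_\phi$ and $f_\psi$. Take $X_0\sim P^\theta$ and evaluate all fields at $(X_t,t)$. The denoising risk and the SiD losses are

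$$R_t(f)=\mathbb E|f-X_0|^2,\qquad \ell_t^{(1)}=\mathbb E|s_t^\phi-s_t^\psi|^2,\qquad \ell_t^{(2)}=\frac{\alpha_t}{\sigma_t^2}\,\mathbb E\big[(s_t^\phi-s_t^\psi)\cdot(f_\phi-X_0)\big].$$

For $\lambda\ge0$, the fused loss is $\ell_t^{(\lambda)}=(1-\lambda)\ell_t^{(1)}+\lambda\ell_t^{(2)}$. We write $R_t^\star$ for the infimum of $R_t$ over $L^2(P_t^\theta;\mathbb R^d)$.

## 3 MAIN RESULTS

Section 3.1 lists the hypotheses. Section 3.2 states the mixture comparison and the guarantee that follows from it.

### 3.1 Assumptions

The following are Assumptions 3.2–3.4 of Anonymous (2027). In each, $\epsilon_i\in[0,\infty)$ and the left side is understood to be well defined.

**Assumption 3.1 (Teacher error).** $\displaystyle\int_{t_0}^Ta(t)\,\mathbb E_{P_t^{\rm data}}|s_t^\star-s_t^\phi|^2\,\mathrm dt\le\epsilon_1.$

**Assumption 3.2 (SiD objective).** For some $\lambda\ge0$, $\displaystyle\int_{t_0}^Ta(t)\,\ell_t^{(\lambda)}\,\mathrm dt\le\epsilon_2.$

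**Assumption 3.3 (Surrogate error).** $\displaystyle\int_{t_0}^Ta(t)\,\alpha_t^2\sigma_t^{-4}\big[R_t(f_\psi)-R_t^\star\big]\,\mathrm dt\le\epsilon_3.$

**Terminal mismatches.** For $i\in\{\theta,\mathrm{data}\}$, set $\kappa_T^i=\mathrm{KL}(P_T^i\|\gamma_T)$ and $m_2^i=\mathbb E_{P^i}|X_0|^2$.

### 3.2 Main Theoretical Framework: The Mixture as a Bridge

Measure the disagreement between a law $P$ and the teacher by

$$\mathcal C(P):=\mathrm{KL}(P_T\|\gamma_T)+\frac12\int_{t_0}^Ta(t)\,\mathbb E_{P_t}\big|\nabla\log p_t-s_t^\phi\big|^2\,\mathrm dt\in[0,\infty].$$

The first lemma replaces the whole reverse-process argument.

**Lemma 3.4 (Mixture comparison).** *For all probability measures $P,Q$ on $\mathbb R^d$ and every measurable $s^\phi$,*

$$\mathrm{TV}(P_{t_0},Q_{t_0})\le\sqrt{\mathcal C(P)/2}+\sqrt{\mathcal C(Q)/2}.$$

Appendix A.1 contains the proof. Assumption 3.1 controls the integral in $\mathcal C(P^{\rm data})$. For the student we use the following estimate of Anonymous (2027, Lemma 3.5), which we reprove in Appendix A.2 by a condensed form of their argument.

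**Lemma 3.5 (Student–teacher error).** *If $m_2^\theta<\infty$ and Assumptions 3.2 and 3.3 hold, then*

$$\int_{t_0}^Ta(t)\,\mathbb E_{P_t^\theta}|s_t^\theta-s_t^\phi|^2\,\mathrm dt\le K_\lambda(\epsilon_2,\epsilon_3):=\left(\frac{|2-\lambda|\sqrt{\epsilon_3}+\sqrt{\lambda^2\epsilon_3+4\epsilon_2}}{2}\right)^2.$$

Together, the two lemmas give the guarantee.

**Theorem 3.6 (Total-variation guarantee).** *Under Assumptions 3.1–3.3,*

$$\mathrm{TV}\big(P_{t_0}^\theta,P_{t_0}^{\rm data}\big)\le\sqrt{\tfrac12\kappa_T^\theta+\tfrac14K_\lambda(\epsilon_2,\epsilon_3)}+\sqrt{\tfrac12\kappa_T^{\rm data}+\tfrac14\epsilon_1}. \tag{3.1}$$

*In addition,*

$$\kappa_T^i\le\frac{\alpha_T^2\,m_2^i}{2\sigma_T^2},\qquad i\in\{\theta,\mathrm{data}\}. \tag{3.2}$$

This is Theorem 3.6 of Anonymous (2027) without their Assumption A.2, which postulates that the reverse SDEs are well posed and that the likelihood processes are true martingales. The proof is completed in Appendix A.3.

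**Explanation of the argument.** Differentiating $\mathrm{KL}(P_t^\theta\|P_t^{\rm data})$ would produce $|s_t^\theta-s_t^\star|^2$ averaged under the student law, where nothing is assumed about the teacher's accuracy. The divergence $J$ behaves better. It compares the average entropy of $p$ and $q$ with the entropy of their average, so terms linear in the density cancel from it and from its derivative. The teacher enters the score error $p\,|\nabla\log p-s^\phi|^2$ only through terms linear in $(p,\nabla p)$. It can therefore be inserted at no cost, without ever being differentiated.

The mixture also takes care of integrability. The integrand of $J$ lies between $0$ and $p+q$, so the integration by parts needs no tail or moment estimates.

## 4 CONCLUSIONS AND DISCUSSIONS

The total-variation guarantee for SiD follows from a pointwise inequality for two solutions of the heat equation and their mixture. The proof keeps the original constants and schedules, and it allows any measurable teacher. Since Lemma 3.4 does not refer to SiD, it applies to any training method that controls the student–teacher score error.

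The path-space proof also bounds the distance from each law to the output of the teacher's sampler. Those intermediate bounds are not part of the theorem, and our argument does not produce them. We have not revisited the network approximation theorem or the Gaussian example of Anonymous (2027), on which the guarantee does not depend.

## A PROOFS FOR THE TOTAL-VARIATION GUARANTEE

### A.1 Proof of Lemma 3.4

*Proof.* We may assume that $\mathcal C(P)$ and $\mathcal C(Q)$ are finite.

We may also assume that $\alpha_t=1$ and $\sigma_t^2=t$. Indeed, replace $X_t$ by $X_t/\alpha_t$, the time by $\tau=\sigma_t^2/\alpha_t^2$, and the teacher by $\alpha_ts_t^\phi(\alpha_t\,\cdot)$. Squared score errors are multiplied by $\alpha_t^2$, while $\mathrm d\tau=a(t)\alpha_t^{-2}\,\mathrm dt$ by (2.1). Since a common dilation preserves TV and KL, the claim is unchanged.

Fix $w\in(0,1)$ and put $\bar w=1-w$. The densities $p,q$ of $P_t,Q_t$ and their mixture $m=wp+\bar wq$ are now smooth positive solutions of $\partial_t\rho=\frac12\Delta\rho$. For an expression $G(\rho)$ in $\rho$ and $\nabla\rho$, whose coefficients may depend on $(x,t)$, define pointwise

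$$[G]:=wG(p)+\bar wG(q)-G(m).$$

Terms affine in $(\rho,\nabla\rho)$ cancel in this bracket. Hence

$$[G]=[H]\le wH(p)+\bar wH(q)\qquad\text{if } H\ge0 \text{ and } H-G \text{ is affine}. \tag{A.1}$$

Set

$$F:=[\rho\log\rho]=wp\log\frac pm+\bar wq\log\frac qm,\qquad J(t):=\int F(x,t)\,\mathrm dx.$$

Convexity gives $F\ge0$. The bounds $p/m\le1/w$ and $q/m\le1/\bar w$, with $\log y\le y$, give $F\le p+q$.

**Step 1: the initial value.** Let $\delta=\mathrm{TV}(P_{t_0},Q_{t_0})$. Since $p-m=\bar w(p-q)$ and $q-m=w(q-p)$, Pinsker's inequality yields

$$J(t_0)\ge2w(\bar w\delta)^2+2\bar w(w\delta)^2=2w\bar w\,\delta^2. \tag{A.2}$$

**Step 2: the terminal value.** Apply (A.1) at time $T$ with $G=\rho\log\rho$ and $H=\rho\log(\rho/\gamma_T)-\rho+\gamma_T\ge0$. Integrating in $x$ gives

$$J(T)\le w\,\mathrm{KL}(P_T\|\gamma_T)+\bar w\,\mathrm{KL}(Q_T\|\gamma_T). \tag{A.3}$$

**Step 3: the decrease.** For $\rho\in\{p,q,m\}$, the chain rule gives $(\frac12\Delta-\partial_t)(\rho\log\rho)=|\nabla\rho|^2/(2\rho)$. Complete the square:

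$$\frac{|\nabla\rho|^2}{2\rho}-s^\phi\cdot\nabla\rho+\frac12|s^\phi|^2\rho=\frac\rho2\,|\nabla\log\rho-s^\phi|^2\ge0.$$

The added terms are linear in $(\rho,\nabla\rho)$, so (A.1) gives

$$\tfrac12\Delta F-\partial_tF=\left[\frac{|\nabla\rho|^2}{2\rho}\right]\le g:=\frac{wp}2\,|\nabla\log p-s^\phi|^2+\frac{\bar wq}2\,|\nabla\log q-s^\phi|^2.$$

Take a smooth compactly supported $\chi:\mathbb R^d\to[0,1]$ with $\chi(0)=1$, and let $\chi_R=\chi(\cdot/R)$. Multiply by $\chi_R$ and integrate by parts over $\mathbb R^d\times[t_0,T]$:

$$\int\chi_R\,\big(F(\cdot,t_0)-F(\cdot,T)\big)\le\iint g-\frac12\iint F\,\Delta\chi_R.$$

Because $0\le F\le p+q$, the last term is $O(R^{-2})$, and dominated convergence applies on the left. Letting $R\to\infty$,

$$J(t_0)-J(T)\le\iint g. \tag{A.4}$$

**Step 4: the weight.** Together, (A.2)–(A.4) give $2w\bar w\,\delta^2\le w\,\mathcal C(P)+\bar w\,\mathcal C(Q)$. In terms of $r=w/\bar w$,

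$$2\delta^2\le(1+r)\,\mathcal C(P)+(1+r^{-1})\,\mathcal C(Q).$$

The infimum of the right side over $r>0$ is $\big(\sqrt{\mathcal C(P)}+\sqrt{\mathcal C(Q)}\big)^2$. ∎

### A.2 Proof of Lemma 3.5

*Proof.* Take $X_0\sim P^\theta$, evaluate all fields at $(X_t,t)$, and put

$$u=s^\phi-s^\psi,\qquad e=s^\psi-s^\theta,\qquad n=s^\theta+\xi/\sigma_t.$$

The Gaussian kernel has bounded gradient, so we may differentiate it under the integral defining the density of $X_t$. This gives Tweedie's formula $s_t^\theta(X_t)=-\mathbb E[\xi\mid X_t]/\sigma_t$. Thus $n$ is square integrable and orthogonal to every square-integrable function of $X_t$. By (2.2), every field $s$ and its denoiser $f$ satisfy

$$\alpha_t\sigma_t^{-2}(f-X_0)=(s-s^\theta)+n. \tag{A.5}$$

Consequently $\alpha_t^2\sigma_t^{-4}R_t(f)=\mathbb E|s-s^\theta|^2+\mathbb E|n|^2$, as in Vincent (2011). The minimum is attained at $s=s^\theta$, whose denoiser $\mathbb E[X_0\mid X_t]$ is square integrable because $m_2^\theta<\infty$. With $\|h\|^2:=\int_{t_0}^Ta(t)\,\mathbb E|h|^2\,\mathrm dt$, Assumption 3.3 therefore reads $\|e\|^2\le\epsilon_3$.

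By (A.5), $\ell_t^{(1)}=\mathbb E|u|^2$ and $\ell_t^{(2)}=\mathbb E[u\cdot(u+e+n)]$. Since $u\cdot(u+e+n)\ge\frac12|u|^2-\frac12|e+n|^2$, for almost every $t$ both losses equal $+\infty$ unless $u$ is square integrable. Assumption 3.2 thus makes $u$ square integrable, and hence orthogonal to $n$, for almost every $t$. For these $t$,

$$\ell_t^{(\lambda)}=\mathbb E|u|^2+\lambda\,\mathbb E[u\cdot e]=\mathbb E\big|u+\tfrac\lambda2e\big|^2-\tfrac{\lambda^2}4\,\mathbb E|e|^2.$$

Integrating gives $\|u+\frac\lambda2e\|^2\le\epsilon_2+\frac{\lambda^2}4\epsilon_3$. By the triangle inequality,

$$\|s^\phi-s^\theta\|=\|u+e\|\le\sqrt{\epsilon_2+\tfrac{\lambda^2}4\epsilon_3}+\big|1-\tfrac\lambda2\big|\sqrt{\epsilon_3}=\sqrt{K_\lambda(\epsilon_2,\epsilon_3)}.\qquad∎$$

### A.3 Proof of Theorem 3.6

*Proof.* If $\kappa_T^\theta=\infty$, then (3.1) is trivial. Otherwise $m_2^\theta<\infty$. To see this, integrate Young's inequality $\rho h\le\rho\log(\rho/\gamma_T)-\rho+\gamma_T\exp(h)$, with $\rho$ the density of $P_T^\theta$ and $h=|x|^2/(4\sigma_T^2)$. The right side has finite integral, so $X_T$ is square integrable, and so is $X_0=(X_T-\sigma_T\xi)/\alpha_T$.

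Lemma 3.5 and Assumption 3.1 now give

$$\mathcal C(P^\theta)\le\kappa_T^\theta+\tfrac12K_\lambda(\epsilon_2,\epsilon_3),\qquad \mathcal C(P^{\rm data})\le\kappa_T^{\rm data}+\tfrac12\epsilon_1.$$

Substituting these bounds in Lemma 3.4 proves (3.1).

Finally, as in Anonymous (2027), convexity of KL proves (3.2):

$$\kappa_T^i\le\int\mathrm{KL}\big(\mathcal N(\alpha_Tx,\sigma_T^2I_d)\,\big\|\,\gamma_T\big)\,P^i(\mathrm dx)=\frac{\alpha_T^2\,m_2^i}{2\sigma_T^2}.\qquad∎$$
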